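# POWER-OF-TWO POLICIES ARE 82% EFFECTIVE FOR PRODUCTION/DISTRIBUTION SYSTEMS WITH BACKLOGGING AND SUBMODULAR JOINT SETUP COSTS

Claude

*Autonomous unpublished manuscript*

We study lot sizing in an arbitrary acyclic production/distribution network with constant demand rates, instantaneous deliveries and monotone submodular joint setup costs. External demands may be backlogged at item-specific linear cost rates. We derive a lower bound on the cost of every feasible policy and compute it in polynomial time. A power-of-two policy, with equal reorder intervals but variable order quantities, always comes within 21% of this bound. It comes within 3.1% if each backlogging rate is at least three times the item's holding cost rate. With a single end item, unequal intervals achieve the classical 98% effectiveness on every network. With two end items, no policy need come within 6% of the bound, even on a four-node tree. Finally, for every fixed ε > 0, a randomized polynomial-time algorithm comes within ε of the best guarantee that any class of policies can offer relative to the bound. This best factor lies between 1.0606 and 1.2098; we do not determine its value.

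*Subject classifications:* Inventory/production: multi-echelon systems, backlogging, approximations.

---

Roundy (1985, 1986) showed that power-of-two policies are 98% effective in multistage systems with constant demands. That is, a computable lower bound on the minimum cost amounts to at least 98% of the cost of such a policy. Federgruen, Queyranne and Zheng (1992) extended this result to acyclic networks with submodular joint setup costs. Federgruen and Zheng (1995) showed how to compute the policy and the bound by polymatroidal flows in a route-product network. All of these papers require that demand be met without delay.

When customers may wait, the theory has been confined to special networks. Mitchell (1987) obtained 98% effectiveness for one warehouse supplying several retailers. Atkins and Sun (1995) obtained it for serial systems, and Sun and Atkins (1997) for assembly systems. Their policies use unequal intervals. Chen (1998) showed that stationary policies are 70% effective in serial systems. We know of no guarantee for general networks with backlogging.

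The obstacle is a conflict between end items. An item that tolerates backlogs is out of stock late in each cycle of its slowest component. It therefore wants its faster components ordered early in that cycle. Another item that shares those components may want them ordered evenly. This conflict is absent from the systems above.

This paper treats the full model of Federgruen and Zheng with backlogging added. We obtain the following factors relative to a single lower bound. Here $b_j$ and $h'_j$ are the backlogging and holding cost rates of end item $j$.

| Assumption | Policy | Factor | Effectiveness |
|---|---|---|---|
| None | power-of-two | 1.2098 | 82.6% |
| All $b_j\ge h'_j$ | power-of-two | 1.0821 | 92.4% |
| All $b_j\ge 3h'_j$ | power-of-two | 1.0308 | 97.0% |
| All $b_j\ge 22h'_j$ | power-of-two | 1.0204 | 98.0% |
| One end item | unequal intervals | 1.0202 | 98.0% |

Some loss in the first row is unavoidable. In a three-level distribution system the conflict can hold every policy more than 6% above the bound. We also show that the worst-case ratio between the minimum cost and the bound is attained, up to any fixed ε, by reading the order epochs off a random table that does not depend on the instance.

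The concave transformation of holding costs in our bound comes from the work of Mitchell and of Atkins and Sun. Sun and Atkins already used submodularity and polymatroidal flows in the assembly case. The randomized base period is Roundy's device, in the form given by Teo and Bertsimas (2001). Our main tool is Lemma 2, which expresses the exact holding and backlogging cost of a nested schedule as the distance traveled by a point under a sequence of contractions.

Section 1 specifies the model and proves this representation. Section 2 derives and computes the lower bound. Section 3 analyzes power-of-two policies. Section 4 treats unequal intervals and the best possible guarantee.

## 1. THE MODEL

Let $(N,A)$ be a directed acyclic network of products. We also write $N$ and $A$ for the numbers of nodes and arcs. One unit of product $j$ requires $\lambda_{ij}$ units of product $i$ for each arc $(i,j)$. Replenishments are instantaneous. Stock of product $i$ costs $h'_i$ per unit per unit of time, and the echelon rates $h_i=h'_i-\sum_l\lambda_{li}h'_l$ are nonnegative.

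An *end item* is any node $j$ with a constant external demand rate $d_j>0$. This demand may be backlogged at a cost of $b_j\in(0,\infty]$ per unit per unit of time, where $b_j=\infty$ prohibits backlogging. Components must be on hand when they are used.

Replenishing the set $S$ at one epoch costs $K(S)$. The function $K$ is monotone and submodular, with $K(\emptyset)=0$ and $K(\{i\})>0$. Let
$$\mathbf K=\Big\{k\ge 0:\ \sum_{i\in S}k_i\le K(S)\text{ for all }S\subseteq N\Big\}.$$
The system starts empty, and a policy has finitely many epochs in each bounded interval. Let $c^{\rm opt}$ be the infimum of the long-run average setup, holding and backlogging cost. Running times count arithmetic operations and evaluations of $K$.

A *route* $r=(i_1,\dots,i_m)$ is a directed path, possibly a single node, that terminates at an end item. Let $R_j$ be the set of routes terminating at $j$, and put
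$$\eta_r=h_{i_1}\lambda_{i_1i_2}\cdots\lambda_{i_{m-1}i_m}.$$
Then $\sum_{r\in R_j}\eta_r=h'_j$. We assume that every node lies on a route with $\eta_r>0$.

**Definition 1.** A *schedule* $\Pi$ assigns to each product $i$ a discrete set of epochs $\Pi_i$. All these sets contain 0 and have a common period $X$. The *mean interval* $t_i$ is $X/|\Pi_i\cap[0,X)|$. The schedule is *nested* if its sets form a chain under inclusion.

Given a route and a time $\sigma$, go back from $\sigma$ to the latest epoch of $i_m$, from there to the latest epoch of $i_{m-1}$, and so on to $i_1$. Steps of length zero are allowed. Let $w_r(\sigma)$ be the total distance covered, and define
$$g_j(\tau)=\min_{\sigma\ge\tau}\Big\{b_j(\sigma-\tau)+\sum_{r\in R_j}\eta_rw_r(\sigma)\Big\},\tag{1}$$
with $\sigma=\tau$ if $b_j=\infty$. Let $c(\Pi)$ be the setup cost per unit of time plus $\sum_jd_j\operatorname{avg}g_j$, where avg denotes the average over a period.

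**Lemma 1.** *Every schedule $\Pi$ can be operated at an average cost of at most $c(\Pi)$, and $c^{\rm opt}=\inf_\Pi c(\Pi)$.*

**Proof.** Consider a unit demanded at $\tau$ and delivered at $\sigma$. The material that reaches it along route $r$ was produced no later than $\sigma-w_r(\sigma)$. It incurs echelon cost at rate $\eta_r$ until $\sigma$. The unit therefore costs at least $g_j(\tau)$. Equality is obtained by delivering at the minimizer in (1) and producing every component at the latest possible epoch. This rule determines the order quantities and proves the first claim.

Now take any policy. Keep its epochs in $[0,X)$, add a replenishment of all products at 0, and repeat with period $X$. A demand that the policy fills before $X$ has cost it at least $g_j(\tau)$. A demand still waiting at $X$ has cost it $b_j(X-\tau)\ge g_j(\tau)$, because $w_r(X)=0$. Hence $Xc(\Pi)$ exceeds the policy's cost on $[0,X)$ by at most $K(N)$. Let $X\to\infty$. ∎

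We next evaluate (1) for one end item with $b<\infty$. Let $\Pi_1,\dots,\Pi_n$ be sets of epochs as in Definition 1, with mean intervals $t_k$ and weights $\eta_k\ge0$. Let $s_k(\sigma)$ be the last point of $\Pi_k$ at or before $\sigma$, and let
$$g(\tau)=\min_{\sigma\ge\tau}\Big\{b(\sigma-\tau)+\sum_k\eta_k(\sigma-s_k(\sigma))\Big\}.$$

**Definition 2.** Let $\theta_k=b/(b+\eta_1+\dots+\eta_k)$, with $\theta_0=1$, and let $\rho_k=\theta_k/\theta_{k-1}$. We call $\rho$ the *profile* of the item. For $z_0$ uniformly distributed on $[0,X)$, define
$$z_k=\rho_kz_{k-1}+(1-\rho_k)s_k(z_{k-1}),\qquad k=1,\dots,n,\tag{2}$$
and put
$$V(\rho)=2E(z_0-z_n),\qquad B(\rho)=\sum_{k=1}^n(\theta_{k-1}-\theta_k)t_k.\tag{3}$$

**Lemma 2.**

i. *In all cases, $\operatorname{avg}g\ge bB(\rho)/2$.*

ii. *If $\Pi_1\subseteq\dots\subseteq\Pi_n$, then $\operatorname{avg}g=bV(\rho)/2$.*

**Proof.** Let $G(\sigma)=\sigma+\sum_k(\eta_k/b)(\sigma-s_k(\sigma))$. This function is right continuous and jumps only downward. It satisfies $G(\sigma)\ge\sigma$, with equality at 0 and $X$. For $\tau,y\in[0,X)$ put
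$$m(\tau)=\min_{\sigma\ge\tau}G(\sigma),\qquad F(y)=\max\{\sigma:G(\sigma)\le y\}.$$
Then $m(\tau)\le y$ if and only if $\tau\le F(y)$. Computing the area of this region in two ways gives $\int_0^X(X-m)=\int_0^XF$. Since $g(\tau)=b(m(\tau)-\tau)$,
$$\operatorname{avg}g=b\,\operatorname{avg}(y-F(y)).\tag{4}$$
The function $F$ is nondecreasing, and right continuity gives $G(F(y))=y$.

Let $p_k(y)=s_k(F(y))$ and
$$F_k(y)=\theta_k\Big(y+\sum_{l\le k}(\eta_l/b)\,p_l(y)\Big).$$
Then $F_0=y$, $F_n=F$, and $F_k=\rho_kF_{k-1}+(1-\rho_k)p_k$. Every $p_k$ is at most $F_n$, so backward induction gives $F_0\ge\dots\ge F_n$. Moreover,
$$y-F=\sum_k(1-\rho_k)(F_{k-1}-p_k).$$

The function $p_k$ is a nondecreasing step function with at most $X/t_k$ steps on $[0,X)$. On each step, $F_{k-1}-p_k$ is nonnegative and increases at a rate of at least $\theta_{k-1}$. Its integral over a step of length $x$ is thus at least $\theta_{k-1}x^2/2$. By convexity, its average is at least $\theta_{k-1}t_k/2$. Together with (4), this proves part i.

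Suppose that the sets are nested. Then $s_k(z_{k-1})$ belongs to all later sets, so
$$s_k(z_{k-1})\le z_n\le z_{k-1}.\tag{5}$$
It follows that $s_k(z_n)=s_k(z_{k-1})$. Unrolling (2) from $z_0=y$ now gives $G(z_n)=y$, whence $F(y)\ge z_n$. Conversely, $p_k\le s_k(F_{k-1})$ implies $F_k\le z_k$ by induction. Thus $F(y)=z_n$, and (4) proves part ii. ∎

We use two further properties of (2).

a. **(Monotonicity)** The point $z_k$ does not decrease if $z_0$ or any $\rho_l$ increases, or if epochs are added to any set.

b. **(Bounded density)** The density of $z_k$ is at most $1/\theta_k$ times the uniform density. Indeed, step $l$ is injective and piecewise linear with slope $\rho_l$.

In a nested schedule, $w_r(\sigma)$ is the time since the last epoch of the sparsest set on $r$. Part ii therefore gives the exact cost of each end item once its routes are grouped by their sparsest set.

## 2. A LOWER BOUND AND A GENERAL SOLUTION METHOD

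Let $\varphi_j(x)=b_jx/(b_j+x)$, with $\varphi_j(x)=x$ if $b_j=\infty$. Define
$$H(S)=\frac12\sum_jd_j\,\varphi_j\Big(\sum\{\eta_r:\ r\in R_j,\ r\cap S\neq\emptyset\}\Big).$$
Each term is a nondecreasing concave function of a weighted coverage function. Hence $H$ is monotone and submodular.

The function $H$ can be evaluated in $O(N+A)$ operations without listing the routes. Put $a_i=0$ for $i\in S$ and $a_i=h_i+\sum_l\lambda_{li}a_l$ otherwise. The argument of $\varphi_j$ is then $h'_j-a_j$.

For a vector $t>0$ let
$$C_K(t)=\max_{k\in\mathbf K}\sum_i\frac{k_i}{t_i}=\int_0^\infty K(\{i:t_i\le u\})\,\frac{du}{u^2},\qquad C_H(t)=\int_0^\infty H(\{i:t_i>u\})\,du.$$
The second expression for $C_K$ is the greedy formula of Edmonds (1970). It equals the setup cost rate of any nested schedule with mean intervals $t$. The relaxed problem is as follows.

**Problem RP**
$$c_*=\min_{t>0}\ \{C_K(t)+C_H(t)\}.$$

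**Theorem 1.** (Lower bound theorem) $c_*\le c^{\rm opt}$.

**Proof.** Consider a schedule with mean intervals $t$. Its setup cost rate is at least $\sum_ik_i/t_i$ for each $k\in\mathbf K$, and hence at least $C_K(t)$.

Fix an end item $j$. Number its routes in nonincreasing order of $t_r=\max_{i\in r}t_i$. The quantity $w_r(\sigma)$ is at least the time since the last epoch of a node attaining this maximum. Apply Lemma 2(i) to the epoch sets of these nodes. Since $b_j(1-\theta_k)=\varphi_j(\eta_1+\dots+\eta_k)$,
$$\operatorname{avg}g_j\ \ge\ \frac{b_jB(\rho)}2=\frac12\int_0^\infty\varphi_j\Big(\sum\{\eta_r:r\in R_j,\ t_r>u\}\Big)du.\tag{6}$$
If $b_j=\infty$, the same integral bound follows from $\operatorname{avg}w_r\ge t_r/2$. Multiplying by $d_j$ and summing gives $C_H(t)$. Lemma 1 completes the proof. ∎

To solve **RP**, put
$$f_u(S)=K(S)/u^2+H(N\setminus S).$$
This function is submodular. It has a largest minimizer $E(u)$, which can be found in strongly polynomial time (Iwata, Fleischer and Fujishige 2001).

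Minimizing $f_u$ is also a minimum cut problem in the route-product network of Federgruen and Zheng. Backlogging adds joint capacities on the source side: a set $Q\subseteq R_j$ of source arcs has capacity $\frac12d_j\varphi_j(\sum_{r\in Q}\eta_r)$. The divide-and-conquer scheme that they adapt from Maxwell and Muckstadt (1985) remains valid.

**Algorithm RP**

*STEP 0.* Start with the chain $\emptyset\subset N$.

*STEP 1.* Choose an unmarked pair $E\subset E'$ of consecutive sets in the chain. If there is none, stop. Set
$$\bar u=\left[\frac{K(E')-K(E)}{H(N\setminus E)-H(N\setminus E')}\right]^{1/2}.$$

*STEP 2.* If $E(\bar u)=E'$, set $t_i^*:=\bar u$ for $i\in E'\setminus E$ and mark the pair. Otherwise insert $E(\bar u)$ into the chain. Return to Step 1.

**Theorem 2.** *Algorithm RP finds an optimal solution $t^*$ of **RP** with at most $2N-1$ computations of a set $E(u)$.*

**Proof.** For $u<u'$, submodularity of $f_{u'}$ and monotonicity of $K$ give
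$$f_u(S\cap S')+f_{u'}(S\cup S')\le f_u(S)+f_{u'}(S').$$
Hence $E(u)\subseteq E(u')$. Also, $E(u)=\emptyset$ for small $u$ and $E(u)=N$ for large $u$. The objective of **RP** equals $\int_0^\infty f_u(\{i:t_i\le u\})\,du$. It is therefore minimized by $t_i=\inf\{u:i\in E(u)\}$.

Suppose that $E=E(u)$ and $E'=E(u')$ in Step 1. Then $f_u(E)<f_u(E')$ and $f_{u'}(E')\le f_{u'}(E)$. Thus $\bar u$ is well defined, and $u<\bar u\le u'$. The sets $E$ and $E'$ tie at $\bar u$, so $E\subsetneq E(\bar u)\subseteq E'$.

If $E(\bar u)=E'$, then $E$ is a minimizer at both $u$ and $\bar u$. Each $f_v(S)$ is affine in $v^{-2}$, so $E$ is the largest minimizer throughout $[u,\bar u)$. The assigned values are therefore correct. There are at most $N-1$ insertions and $N$ markings. ∎

Order the nodes by $t^*$. On the cone of vectors weakly ordered in the same way, the two integrals take the form
$$C_K(t)=\sum_ik_i/t_i,\qquad C_H(t)=\sum_iv_it_i,\tag{7}$$
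with fixed nonnegative coefficients. All of our rounding procedures stay in this cone.

## 3. PERFORMANCE OF POWER-OF-TWO POLICIES

A *power-of-two policy* uses $\Pi_i=t_i\mathbb Z$, where each $t_i$ is a power-of-two multiple of a base period that we are free to choose. Quantities and deliveries are as in Lemma 1, so the quantities may vary from epoch to epoch. We charge the setup cost even when an order is empty.

Without backlogging, such a policy has holding cost exactly $C_H(t)$. The next lemma bounds the excess that backlogging introduces.

**Lemma 3.** *Let $\beta\ge2$ be an integer, and let $\Pi_k=t_k\mathbb Z$ with $t_{k+1}=t_k/\beta$. For every profile $\rho$:*

i. $V(\rho)\le(1+1/\beta)\,B(\rho)$;

ii. *if $\beta=2$, then* $V(\rho)\le\Big(1+\dfrac{(1-\theta_n)^2}{4\theta_n}\Big)B(\rho)$.

**Proof.** Call the half-open intervals between consecutive points of $\Pi_k$ its *cells*.

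For part i, let $A_k$ be the supremum of $2E(z_{k-1}-z_n)$ when $z_{k-1}$ is uniform on an initial segment of a cell of $\Pi_k$. Put $A_{n+1}=0$. By (5), $A_k\le t_k$.

Step $k$ contributes at most $(1-\rho_k)t_k$ to $A_k$. It leaves $z_k$ uniform on an initial segment of the same cell. That distribution is a mixture of uniform distributions on initial segments of cells of $\Pi_{k+1}$. Hence
$$A_k\le(1-\rho_k)t_k+A_{k+1}\le(1-\rho_k)(t_k+t_{k+1})+\rho_kA_{k+1},$$
where the second inequality uses $A_{k+1}\le t_{k+1}$. Unrolling gives
$$V\le A_1\le\sum_k\theta_{k-1}(1-\rho_k)(1+1/\beta)t_k=(1+1/\beta)B.$$

For part ii, take $z_0$ uniform on $[0,t_1)$. This interval contains $t_1/t_k$ cells $I$ of $\Pi_k$. Let $y_I$ be the measure of the starting points for which $z_{k-1}\in I$. By induction, their images fill an initial segment of $I$ of length $\theta_{k-1}y_I$. With $q_k=\sum_Iy_I^2/t_1$, we therefore have
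$$V=\sum_k(\theta_{k-1}-\theta_k)q_k,\qquad q_1=t_1.\tag{8}$$

After step $k$ the segment has length $\theta_ky_I$. Put $w=t_{k+1}/\theta_k$. The two halves of $I$ receive the measures $\min(y_I,w)$ and $(y_I-w)^+$. Their squares sum to at most $w^2+(y_I-w)^2$. Summing over $I$ gives $q_{k+1}\le q_k-2w+2w^2/t_k$, that is,
$$q_{k+1}-t_{k+1}\le q_k-t_k+t_{k+1}(1/\theta_k-1)^2.$$
Substitution in (8) yields
$$V-B\le\sum_{k<n}t_{k+1}(1/\theta_k-1)^2(\theta_k-\theta_n).$$
Summation by parts in (3) gives $B\ge\sum_{k<n}t_{k+1}(1-\theta_k)$. The $k$th term of the former sum is the $k$th term of the latter multiplied by $(x-1)(1-\theta_nx)$, where $x=1/\theta_k$. This quadratic never exceeds $(1-\theta_n)^2/(4\theta_n)$. ∎

The constant in part i is sharp. If every $\rho_k=1/\beta$ and $n\to\infty$, then $V\to t_1$ and $B\to t_1/(1+1/\beta)$. This favors a coarser grid, and our general guarantee uses only every second power of two.

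**Theorem 3.** *For every instance of the model, a power-of-two policy with cost at most $\gamma c_*$ can be found in polynomial time, where*
$$\gamma=\min\left\{\frac{3\sqrt5}{8\ln2},\ \ \frac1{\sqrt2\,\ln2}\,\max_j\Big(1+\frac{(h'_j)^2}{4b_j(b_j+h'_j)}\Big)^{1/2}\right\}<1.2098.$$

**Proof.** Consider the two parameter pairs
$$\beta=4,\quad a=\frac54;\qquad\qquad\beta=2,\quad a=1+\max_j\frac{(h'_j)^2}{4b_j(b_j+h'_j)}.$$
Suppose that all ratios between components of $t$ are powers of $\beta$. For each end item with $b_j<\infty$, group its routes by $t_r$ and give weight zero to unused levels. Then $\theta_n=b_j/(b_j+h'_j)$. Lemma 2(ii) and Lemma 3 bound its cost by $a$ times its term (6) in $C_H(t)$. An item with $b_j=\infty$ costs exactly its term. The policy thus costs at most $C_K(t)+aC_H(t)$.

Let $U$ be uniform on $[0,1)$. Let $\hat t_i$ be the point of $\{\beta^{U+m}:m\in\mathbb Z\}$ that lies in $[t_i^*/\sqrt\beta,\ t_i^*\sqrt\beta)$. This rounding preserves order, and
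$$E(\hat t_i/t_i^*)=E(t_i^*/\hat t_i)=\kappa_\beta:=\frac{\beta^{1/2}-\beta^{-1/2}}{\ln\beta}.$$
By (7), the policy with intervals $\hat t/\sqrt a$ has expected cost at most $\sqrt a\,\kappa_\beta c_*$. The values $\kappa_4=3/(4\ln2)$ and $\kappa_2=1/(\sqrt2\ln2)$ give the two factors.

Up to scaling, $\hat t$ takes at most $N$ values as $U$ varies. For each, choose the scale that minimizes $C_K+aC_H$, and retain the best result. This removes the randomization. ∎

## 4. PERFORMANCE BOUNDS FOR POLICIES WITH UNEQUAL INTERVALS

### 4.1. A Single End Item

With one end item, the excess in Lemma 3 can be removed by moving the epochs. This extends the result of Sun and Atkins from assembly systems to all acyclic networks and submodular setup costs.

**Theorem 4.** *If there is one end item, a nested schedule with cost at most $c_*/(\sqrt2\ln2)$ can be specified in polynomial time.*

**Proof.** Theorem 3 covers $b=\infty$. Otherwise, round $t^*$ as in its proof, with $\beta=2$. Let $t_1>\dots>t_n$ be consecutive levels covering the rounded values, and let $\theta_k$ be the associated numbers. Give the products at level $k$ the set $\Pi_k$, where
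$$\Pi_1=t_1\mathbb Z,\qquad\Pi_{k+1}=\Pi_k\cup(\Pi_k+\theta_kt_{k+1}).$$

We claim that $z_{k-1}$ is uniform on disjoint segments of length $\theta_{k-1}t_k$, one starting at each point of $\Pi_k$. This holds for $k=1$. Step $k$ shortens the segments to length $\theta_kt_k$, and the new points of $\Pi_{k+1}$ bisect them, which proves the claim.

Hence $\Pi_k$ has mean interval $t_k$, and $V=B$. The proof of Theorem 3 now applies with $a=1$. ∎

### 4.2. A Three-Level Distribution System

Theorem 4 fails as soon as there are two end items. The example below has just one more level than Mitchell's model.

**Theorem 5.** *There are four-node distribution trees with separable setup costs and two end items for which*
$$c^{\rm opt}/c_*\ge\sqrt{9/8}-\varepsilon,$$
*for any given $\varepsilon>0$.*

**Proof.** Node 0 supplies node 1, which supplies the end items 2 and 3. All $\lambda_{ij}=1$. For large $M$ use the following data.

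| Node | Setup cost | $h_i$ | $d_i$ | $b_i$ |
|---|---|---|---|---|
| 0 | $2/3$ | $2$ | $0$ | n/a |
| 1 | $1/3$ | $M$ | $0$ | n/a |
| 2 | $1/M$ | $0$ | $2$ | $1$ |
| 3 | $1/M$ | $0$ | $2/M$ | $\infty$ |

The vector $t=(1,\frac12,\frac12,\frac12)$ shows that $c_*\le8/3+6/M$.

To bound $c^{\rm opt}$ from below, let nodes 2 and 3 order continuously at no charge. Postponing each epoch of node 0 to the next epoch of node 1 increases no cost. We may thus assume that $\Pi_0\subseteq\Pi_1$. Item 2 then has $\rho_1=1/3$ and $\rho_2=3/(M+3)$.

Consider a cycle of node 0 of length $T$ that contains $n$ epochs of node 1, and rescale it to $[0,1)$. These epochs cut $[0,1)$ into pieces of lengths $y_l$, and cut $[0,\frac13)$ into pieces of lengths $x_l$. By Lemma 2(ii), the cost rate on the cycle is at least
$$\frac{M}{M+3}\Big(\frac{n+2}{3T}+T\Phi\Big),\qquad\Phi=\sum_ly_l^2+\frac23+3\sum_lx_l^2.\tag{9}$$
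The first sum in $\Phi$ is due to item 3, and the rest to item 2. We show that $(n+2)\Phi\ge6$.

Convexity gives $\Phi\ge2(n+2)/(3n)$, which suffices for $n=1$ and for $n\ge4$. For $n=2,3$ we distinguish three cases.

a. No epoch lies in $(0,\frac13)$. Then $\Phi\ge1+1/n$, which suffices.

b. Exactly one epoch $s$ lies there. If $n=2$, then $\Phi=2-4s+8s^2\ge\frac32$. If $n=3$, then $\Phi\ge\frac32-3s+\frac{15}2s^2\ge\frac65$.

c. Two epochs lie there, so $n=3$. The last piece of $[0,1)$ has length at least $\frac23$. Hence $\Phi\ge\frac49+\frac23+\frac19>\frac65$.

Minimizing (9) over $T$ gives $c^{\rm opt}\ge2\sqrt2\,M/(M+3)$. Let $M\to\infty$. ∎

### 4.3. The Best Possible Guarantee

Let $\gamma^*$ be the supremum of $c^{\rm opt}/c_*$ over all instances. No class of policies can guarantee a smaller factor relative to $c_*$, whatever the computational effort. Theorems 3 and 5 give
$$\sqrt{9/8}\ \le\ \gamma^*\ \le\ \frac{3\sqrt5}{8\ln2}.$$

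**Theorem 6.** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm that specifies, for every instance, a nested schedule with expected cost at most $(\gamma^*+\varepsilon)c_*$. The schedule depends on the instance only through $t^*$.*

The algorithm uses a finite table, whose existence is the subject of the next lemma. Fix numbers $u_1>\dots>u_n>0$. A *calendar* is a chain $\Pi_1\subseteq\dots\subseteq\Pi_n$ of sets as in Definition 1. Let $\nu_k$ be the number of epochs of $\Pi_k$ per unit of time. For any $\rho\in[0,1]^n$, put $\theta_k=\rho_1\cdots\rho_k$ and define $V(\rho)$ by (2) and (3). Define $B(\rho)$ by (3) with the nominal values $u_k$ in place of $t_k$.

**Lemma 4.** *For every $\gamma>\gamma^*$ there is a random calendar with finitely many outcomes, each having a power of two as a period, such that*
$$E\nu_k\le\gamma/u_k\quad\text{for all }k,\qquad EV(\rho)\le\gamma B(\rho)\quad\text{for all }\rho\in[0,1]^n.$$

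The proof is given in the Appendix.

**Proof of Theorem 6.** Fix a small $\delta>0$. Put
$$m=\lceil1/\delta\rceil,\qquad n=m\lceil2\delta^{-3}\rceil,\qquad u_k=2^{-k/m}.$$
Then
$$\frac1n\sum_{k=1}^nu_k\le\frac m{n\ln2}\le\delta^3.\tag{10}$$
Draw a calendar from Lemma 4 with $\gamma=\gamma^*+\delta$. Independently, draw $o$ uniformly from $\{1,\dots,n\}$.

*The schedule.* Round each $t_i^*$ down to a level $2^{-l/m}$, $l\in\mathbb Z$. By (7), the resulting vector $t$ satisfies $C_K(t)+C_H(t)\le2^{1/m}c_*$.

Write $l=o+qn+k$ with $1\le k\le n$. The level is then $u=a_qu_k$, where $a_q=2^{-(o+qn)/m}$. We say that it has position $k$ in block $q$. The position of any fixed level is uniformly distributed. Discard the blocks that contain no product, and give level $u$ the union of:

1. the set $a_q\Pi_k$;
2. the sets $a_{q'}\Pi_n$ of all retained blocks $q'<q$;
3. the multiples of the number $2^{p-o/m}$, $p\in\mathbb Z$, that lies in $[u/\delta,2u/\delta)$.

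These unions are nested and have a common period.

*Setup costs.* Given $o$, the expected number of epochs per unit of time at level $u$ is at most
$$\frac\gamma u+\sum_{q'<q}\frac{\gamma}{a_{q'+1}}+\frac\delta u\ \le\ \frac{\gamma+2\gamma u_k+\delta}{u}.$$
By (7) and (10), the expected setup cost is at most $(\gamma^*+O(\delta))C_K(t)$.

*Holding and backlogging costs.* Fix an end item with $b_j<\infty$, and group its routes by $t_r$. Let $\rho^q$ be the part of its profile in block $q$, and let $\theta^q$ be the value of $\theta$ on entering that block. Its term in $C_H(t)$ is $d_jb_j\bar B/2$, where
$$\bar B=\sum_q\theta^qa_qB(\rho^q).$$

By monotonicity and bounded density, twice the mean distance traveled in block $q$ is at most $a_qV(\rho^q)/\theta^q$. The blocks with $\theta^q\ge1-\delta$ therefore contribute at most $\gamma\bar B/(1-\delta)^2$ in expectation.

If $\theta$ ever falls below $1-\delta$, let $\tilde u$ be the level at which it first does so. This level does not depend on $o$, and $\bar B\ge\delta\tilde u$. The remaining blocks are those after the block containing $\tilde u$. If $\tilde u$ has position $k$, their levels are at most $\tilde u\,u_{n+1-k}$.

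By (5) and the third part of the union, the total distance traveled in these blocks is at most $2\tilde u\,u_{n+1-k}/\delta$. By (10), twice its expectation is at most $4\delta^2\tilde u\le4\delta\bar B$. Lemma 2(ii) now bounds the item's expected cost by $\gamma^*+O(\delta)$ times its term in $C_H(t)$.

For an item with $b_j=\infty$, apply Lemma 4 to the profile with $\rho_k=0$ and all other entries equal to one. It shows that the expected time since the last epoch at level $u$ is at most $\gamma u/2$. This gives the same conclusion.

The total expected cost is thus at most $(\gamma^*+O(\delta))c_*$. Apart from solving **RP**, the algorithm only rounds $t^*$ and samples from a fixed table. ∎

Theorem 6 gives no practical bound on the size of the table, whereas the policies of Theorems 3 and 4 are explicit. Two questions remain open. The first is the value of $\gamma^*$. The second is whether a stronger lower bound can certify 98% effectiveness for all backlogging rates; Theorem 5 excludes this only for $c_*$.

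## APPENDIX

**Proof of Lemma 4.** Fix a small $\delta>0$. Let $\xi\le\delta^2u_n/(nu_1)$ be the reciprocal of an integer. Call $\rho$ a *test profile* if its entries are multiples of $\xi$ and are not all one. Associate with each calendar the nonnegative vector $x$ whose coordinates are the numbers $u_k\nu_k$ and, for the finitely many test profiles, the ratios $V(\rho)/B(\rho)$.

We first show that, for every strictly positive probability vector $\mu$ on these coordinates,
$$\inf\{\mu\cdot x:\ x\text{ arises from a calendar}\}\le\gamma^*.\tag{A.1}$$

For small $\zeta>0$, construct an instance as follows. It has components $1,\dots,n$ with $h_k=1$, and one end item for each test profile.

If a test profile has a zero entry, let $\rho'$ replace its first zero by $\zeta$ and all later entries by one. Otherwise let $\rho'=\rho$. In (2), the point stops moving after a zero entry. Hence $V(\rho')\ge(1-\zeta)V(\rho)$ for every calendar, and $B(\rho')\le B(\rho)$.

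The end item for $\rho$ has echelon rate zero, backlogging rate one, and demand rate $2\mu_\rho/B(\rho)$. It uses $1/\theta'_k-1/\theta'_{k-1}$ units of component $k$, so its profile is $\rho'$. The setup cost is
$$K(S)=\sum\{\mu_ku_k:\ S\cap\{1,\dots,k\}\ne\emptyset\}+\zeta\cdot(\text{number of end items in }S).$$
This function is monotone and submodular. Evaluating **RP** with $t_k=u_k$ for the components and $u_n$ for the end items gives $c_*\le1+O(\zeta)$. By the definition of $\gamma^*$ and Lemma 1, some schedule costs at most $\gamma^*+O(\zeta)$.

Let $\Pi_k$ be the union of the epochs of components $1,\dots,k$ in that schedule. These sets form a calendar. The schedule's setup cost is at least $\sum_k\mu_ku_k\nu_k$. Enlarging epoch sets, and ignoring the epochs of the end items, can only reduce (1). By Lemma 2(ii), the schedule's remaining cost is therefore at least $\sum_\rho\mu_\rho V(\rho')/B(\rho)$. Thus $(1-\zeta)\,\mu\cdot x\le\gamma^*+O(\zeta)$, and (A.1) follows as $\zeta\to0$.

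Next, some finite convex combination of the vectors $x$ has all coordinates below $\gamma^*+\delta$. Otherwise, separation would give a probability vector $\mu$ with $\mu\cdot x\ge\gamma^*+\delta$ for every calendar. Since $x\ge0$, mixing $\mu$ with a sufficiently small multiple of the uniform vector would contradict (A.1).

This combination is our random calendar. Replace each outcome by the periodic repetition of its restriction to $[0,X)$, where $X$ is a large power of two. The finitely many coordinates converge to their former values as $X\to\infty$, so the strict inequalities persist.

It remains to treat an arbitrary profile $\rho$. Suppose first that $\theta_n\le1-\delta$, so that $B(\rho)\ge\delta u_n$. Round $\rho$ down to a test profile $\tilde\rho$. Monotonicity gives $V(\rho)\le V(\tilde\rho)$. The partial derivatives of $B$ are at most $u_1$ in absolute value, so
$$B(\tilde\rho)\le B(\rho)+n\xi u_1\le(1+\delta)B(\rho).$$
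Hence $EV(\rho)\le(\gamma^*+\delta)(1+\delta)B(\rho)$.

Suppose instead that $\theta_n>1-\delta$. Let $e^k$ be the test profile with a zero in position $k$ and ones elsewhere, for which $B(e^k)=u_k$. Bounded density and (3) give
$$V(\rho)\le\frac1{\theta_n}\sum_k(1-\rho_k)V(e^k),\qquad B(\rho)\ge\theta_n\sum_k(1-\rho_k)u_k.$$
Hence $EV(\rho)\le(\gamma^*+\delta)(1-\delta)^{-2}B(\rho)$. Taking $\delta$ small enough proves the lemma. ∎

## REFERENCES

ATKINS, D., AND D. SUN. 1995. 98%-Effective Lot Sizing for Series Inventory Systems With Backlogging. *Opns. Res.* **43**, 335–345.

CHEN, F. 1998. Stationary Policies in Multiechelon Inventory Systems With Deterministic Demand and Backlogging. *Opns. Res.* **46**, S26–S34.

EDMONDS, J. 1970. Submodular Functions, Matroids and Certain Polyhedra. In *Combinatorial Structures and Their Applications*, R. Guy et al. (eds.). Gordon and Breach, New York, 69–87.

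FEDERGRUEN, A., M. QUEYRANNE AND Y.-S. ZHENG. 1992. Simple Power-of-Two Policies Are Close to Optimal in a General Class of Production/Distribution Networks With General Joint Setup Costs. *Math. O. R.* **17**, 951–963.

FEDERGRUEN, A., AND Y.-S. ZHENG. 1995. Efficient Algorithms for Finding Optimal Power-of-Two Policies for Production/Distribution Systems With General Joint Setup Costs. *Opns. Res.* **43**, 458–470.

IWATA, S., L. FLEISCHER AND S. FUJISHIGE. 2001. A Combinatorial Strongly Polynomial Algorithm for Minimizing Submodular Functions. *J. ACM* **48**, 761–777.

MAXWELL, W. L., AND J. A. MUCKSTADT. 1985. Establishing Consistent and Realistic Reorder Intervals in Production-Distribution Systems. *Opns. Res.* **33**, 1316–1341.

MITCHELL, J. S. B. 1987. 98%-Effective Lot-Sizing for One-Warehouse, Multi-Retailer Inventory Systems With Backlogging. *Opns. Res.* **35**, 399–404.

ROUNDY, R. 1985. 98%-Effective Integer-Ratio Lot-Sizing for One-Warehouse Multi-Retailer Systems. *Mgmt. Sci.* **31**, 1416–1430.

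ROUNDY, R. 1986. A 98%-Effective Lot-Sizing Rule for a Multi-Product, Multi-Stage Production/Inventory System. *Math. O. R.* **11**, 699–727.

SUN, D., AND D. ATKINS. 1997. 98%-Effective Lot-Sizing for Assembly Inventory Systems With Backlogging. *Opns. Res.* **45**, 940–951.

TEO, C.-P., AND D. BERTSIMAS. 2001. Multistage Lot Sizing Problems via Randomized Rounding. *Opns. Res.* **49**, 599–608.
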